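# The Adaptivity Gap of Mixed Policies: What It Costs to Fix the Scope in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed policy commits, before an episode begins, to the variables it will intervene on and the contexts each intervention will read. An agent could instead make these choices as the contexts arrive. We ask how much reward the commitment can cost, as a function of the causal graph. Suppose that rewards are nonnegative and that the possibly-optimal mixed policy scopes (POMPSes) need to observe only causes of the reward. We prove that the optimal adaptive reward is at most the sum of the optimal rewards of the POMPSes, even though an adaptive agent may pass through many dominated scopes. If one context linked to the reward is available at the outset, every profile between the maximum and the sum can be approached. The worst-case ratio of adaptive to fixed-scope reward is then *exactly the number of POMPSes*. Over all graphs with $n$ intervenable variables, the largest ratio is $\lfloor e\,n!\rfloor$. The hypothesis on contexts cannot be dropped: there are graphs in which a single scope dominates all others, yet adaptivity gains a factor approaching $2^n$.

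## 1 Introduction

An agent with a causal graph of its environment has to decide what to control and what to look at. Lee and Bareinboim [1] formalized this decision as the choice of a *mixed policy scope*, extending their work on atomic interventions [2]. They showed that intervening everywhere can be harmful, and singled out the *possibly-optimal* scopes (POMPSes) as those worth exploring. Later work has sharpened the tests for useless contexts [3, 4] and designed learners that search over scopes [5, 6]. These learners may change scope between episodes. Within an episode the scope is fixed, and regret is measured against the best fixed scope.

Two freedoms are lost in this way. The agent cannot let a context decide *whether* to override a variable. Nor can it let a context decide *which of two variables to settle first*, since a scope must induce an acyclic graph. Both freedoms are familiar elsewhere. The first appears in learning to defer [7] and in treatment regimes that make use of the natural course [8]. The second goes back to Witsenhausen [9] and is the subject of unconstrained influence diagrams [10]. To our knowledge, no one has asked what they are worth in a given causal graph.

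Consider the graph with edges $C\to Y$, $X\to Y$ and $X\leftarrow U\to Y$, where $X$ is intervenable and only $C$ is observable. Let $C$ be a fair coin, let $U$ be uniform on $\{1,\dots,q\}$, and let $X\in\{0,\dots,q\}$ naturally copy $U$. The reward is 1 if $C=0$ and $X=U$, or if $C=1$ and $X=0$. Otherwise it is 0. There are two POMPSes: never intervening earns $1/2$, and intervening given $C$ earns $1/2+1/(2q)$. An agent that intervenes only when $C=1$ earns 1.

Here the gain approaches the number of POMPSes. With several decisions, there is reason to expect a larger gain. An agent that keeps its options open can finish an episode in a dominated scope, and dominance compares scopes one at a time. It says nothing about switching among them on the evidence. We show that such switching adds nothing to the worst case when the POMPSes observe only causes of the reward, and that it can add exponentially much otherwise.

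We measure the gain by a worst-case ratio, the *adaptivity gap* of stochastic optimization [11]. The closest result in form is that of Berker et al. [12], who express the worst-case value of refining information in a fixed game tree through fractional chromatic numbers. Their payoffs are arbitrary on the leaves. Here the reward must respect a causal graph, and it cannot tell whether a value arose naturally or by intervention.

**Contributions** (i) For scopes that observe and remember only causes of the reward, we prove that dominating each of several scopes is equivalent to dominating every adaptive way of switching among them. Both are equivalent to a path condition (Thm. 1). (ii) We deduce that the adaptive optimum is at most the sum of the POMPS optima (Thm. 2), and show that no further constraint holds beyond the trivial lower bound (Thm. 3). This identifies the gap with the number of POMPSes (Cor. 1). (iii) For arbitrary graphs we bound the gap and determine its extremal value (Cor. 2). We also show that a unique POMPS does not in general make adaptivity useless (Thm. 4).

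**Preliminaries** A *setting* $\langle\mathcal G,Y,\mathbf X^\star,\mathbf C^\star\rangle$ consists of a DAG $\mathcal G$ on $\mathbf V$, a reward $Y$, and possibly overlapping sets $\mathbf X^\star,\mathbf C^\star\subseteq\mathbf V\setminus\{Y\}$ of *intervenable* variables and *contexts*. We write $n=|\mathbf X^\star|\ge1$. Variables outside $\mathbf C^\star$, including $Y$, are *hidden*. Unobserved confounders are drawn as hidden, non-intervenable vertices. The graph $\mathcal G_{\overline{\mathbf A}}$ omits the edges into $\mathbf A$, and the ancestor set $An(\cdot)$ includes its argument.

A *model* gives each variable a finite domain and a mechanism $V\leftarrow f_V(\mathbf{pa}_V,\varepsilon_V)$, with independent finite noises $\varepsilon_V$. We write $P(v\mid\mathbf{pa}_V)$ for the resulting kernel. Domains may vary with the model, and $Y\ge0$ throughout.

Following [1], a *mixed policy scope* $\mathcal S$ assigns a set $\mathbf C_X\subseteq\mathbf C^\star$ to each $X$ in some $\mathbf X(\mathcal S)\subseteq\mathbf X^\star$. The graph $\mathcal G_{\mathcal S}$, in which $\mathbf C_X$ replaces the parents of $X$, must be acyclic. A policy for $\mathcal S$ chooses each $X$ from $\mathbf C_X$. The best expected reward of such a policy is $\mu^*_{\mathcal S}$, and $\mu^*=\max_{\mathcal S}\mu^*_{\mathcal S}$.

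We say that $\mathcal S'$ *dominates* $\mathcal S$, written $\mathcal S\preceq\mathcal S'$, if $\mu^*_{\mathcal S}\le\mu^*_{\mathcal S'}$ in every model. We use the order-theoretic description of POMPSes in [1, Sec. 4]: a POMPS is a maximal scope, and scopes that dominate each other are counted once. Their number is $N=N(\mathcal G)$, and $\mathcal S_1,\dots,\mathcal S_N$ are representatives. Thus $\mu^*=\max_i\mu^*_{\mathcal S_i}$. Proofs omitted from the main text are in the appendices.

## 2 Adaptive Policies: Definitions & Basic Results

We let the agent build its scope during the episode.

**Definition 1** (Adaptive Policy). An *adaptive policy* settles the variables one at a time. At each step, as a function of what it has seen, it picks an unsettled variable $V$ and does one of the following.

- It *sets* $V$ to a value of its choice. This requires $V\in\mathbf X^\star$.
- It *releases* $V$, which then follows $f_V$. This requires all parents of $V$ to be settled. The agent sees the result if and only if $V\in\mathbf C^\star$.

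The best expected reward of an adaptive policy is $\mu^{\mathrm{ad}}$. The *adaptivity gap* is
$$\Gamma(\mathcal G)=\sup\{\mu^{\mathrm{ad}}/\mu^*:\text{models with }\mu^*>0\}.$$

The agent has the same sensors and interventions as in [1]. In particular, it never sees the natural value of a variable that it sets, unlike the counterfactual agents of [13]. Private randomness would not help, since the best seed can be fixed.

**Definition 2** (Schedule). A *schedule* $\sigma=(\mathbf A,<)$ is a set $\mathbf A\subseteq\mathbf X^\star$ with a topological order of $\mathcal G_{\overline{\mathbf A}}$. We identify it with the scope in which each $X\in\mathbf A$ observes $\{C\in\mathbf C^\star\setminus\mathbf A:C<X\}$. It is *eager* if, before each $X\in\mathbf A$, it places every variable outside $\mathbf A$ whose $\mathbf A$-ancestors in $\mathcal G_{\overline{\mathbf A}}$ all precede $X$.

Every execution of an adaptive policy produces a schedule, which we call its *run*. A fixed scope is no better than an adaptive policy whose run never varies.

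**Proposition 1.** *Every scope is dominated by an eager schedule. Hence $\mu^*\le\mu^{\mathrm{ad}}$ and $N\le\lfloor e\,n!\rfloor$.*

Our results depend on the kind of context that a scope uses.

**Definition 3** (Proxy). A context used by $\mathcal S$ is a *proxy* if it is not an ancestor of $Y$ in $\mathcal G_{\overline{\mathbf X(\mathcal S)}}$. A setting is *proxy-free* if every POMPS has a representative that uses no proxy.

The introductory example of [1] is proxy-free: its two POMPSes observe only a parent of the reward. The following condition can be read off the graph.

**Proposition 2.** *Suppose that every context with a hidden parent has a directed path to $Y$ on which no later variable is intervenable. Then the setting is proxy-free.*

This covers every graph in which the contexts are parents of $Y$, with arbitrary confounding and arbitrary effects of actions on later contexts. It also covers every graph in which $Y$ is childless and is the only hidden variable.

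## 3 Switching among Dominated Scopes

We first put scopes without proxies in a normal form.

**Definition 4** (Core). Given a schedule $(\mathbf A,<)$, split $An(Y)_{\mathcal G_{\overline{\mathbf A}}}$ into its part $\mathbf B$ inside $\mathbf A$ and its part $\mathbf K$ outside $\mathbf A$. The *core* of the schedule is the scope $\mathcal T$ that intervenes on $\mathbf B$, with
$$\mathbf C_X=\{C\in\mathbf K\cap\mathbf C^\star:C<X\}\qquad(X\in\mathbf B).$$

Among the edges between members of $\mathbf K$, keep those whose tail is hidden. We call the resulting connected components the *districts* of $\mathcal T$. They are the confounded components of [14], with the hidden variables retained. For a district $\mathbf D$, let $O(\mathbf D)=\mathbf D\cap(\mathbf C^\star\cup\{Y\})$. For $U\in\mathbf K$, define
$$
\mathrm{need}(U)=\begin{cases}\{U\}&\text{if $U$ is a context},\\ O(\mathbf D)&\text{if $U$ is hidden and lies in the district }\mathbf D.\end{cases}
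$$
This is what an agent must have seen before it can supply a faithful substitute for $U$. It never sees $Y$, so it has no substitute for a hidden variable in the district of $Y$.

**Definition 5** (Absorption). A core $\mathcal T$ *absorbs* a schedule $\sigma$ if

1. $\sigma$ sets no member of $\mathbf K$; and
2. whenever $\mathcal G_\sigma$ has a directed path from $U\in\mathbf K$ to $X\in\mathbf B$ whose vertices after $U$ lie outside $\mathbf K$, we have $\mathrm{need}(U)\subseteq\mathbf C_X$.

Here $\mathbf K$, $\mathbf B$ and $\mathbf C_X$ always refer to $\mathcal T$. The condition can be checked by graph search.

For an example, take $X_1\to C\to Y$, $X_2\to Y$, $X_1\leftarrow U_1\to X_2$ and $X_2\leftarrow U_2\to Y$, with $C$ the only context. Let $\mathcal T$ set $X_1$, observe $C$, and set $X_2$. It does not absorb the schedule that releases both actions, because of the edge $U_2\to X_2$. An agent that wants to keep that option open until it sees $C$ must release $X_1$. If it then sets $X_2$, its run is absorbed by $\mathcal T$.

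**Theorem 1.** *In any setting, let $\mathcal T$ be a core and $\Sigma$ a set of schedules. The following are equivalent.*

*(a) $\mathcal T$ dominates every $\sigma\in\Sigma$.*

*(b) $\mathcal T$ absorbs every $\sigma\in\Sigma$.*

*(c) In every model, every adaptive policy $\pi$ satisfies* $\mathbb E_\pi\big[Y\cdot\mathbf 1\{\text{run}\in\Sigma\}\big]\le\mu^*_{\mathcal T}$.

The main implication is (b)⇒(c). One policy for $\mathcal T$ must collect the reward of all the runs in $\Sigma$ together, although they intervene on different variables and in different orders. That policy simulates $\pi$, drawing substitutes for the hidden variables of each district once the district has been observed. It may have to choose $X$ before it knows which run it is simulating. The key step shows that all absorbed runs consistent with its knowledge agree on the value of $X$.

For the observational schedule alone, the problem is close to sequential causal imitation [15], where the imitating policy must also be identifiable from data. Our proof of (a)⇒(b) uses parity constructions of the kind found in [1, 15].

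**Theorem 2.** *In a proxy-free setting, every model satisfies*
$$\max_{i\le N}\mu^*_{\mathcal S_i}\;\le\;\mu^{\mathrm{ad}}\;\le\;\sum_{i\le N}\mu^*_{\mathcal S_i}.\tag{1}$$

## 4 The Adaptivity Gap and Possible-Optimality

Adaptivity needs something to adapt to. If $\mathbf C^\star=\emptyset$, then $\Gamma=1$ however many POMPSes there are. One ordinary pre-treatment covariate removes this obstacle.

**Definition 6** (Baseline Context). A context $C_0$ is a *baseline context* if $An(C_0)$ is disjoint from $\mathbf X^\star\cup\{Y\}$ and some member of $An(C_0)$ has a directed path to $Y$ that avoids $\mathbf X^\star$.

**Theorem 3.** *Consider any setting with a baseline context. Let $a_1,\dots,a_N\ge0$ and $b>0$ satisfy $\max_i a_i\le b\le\sum_i a_i$. For every $\eta>0$ there is a model with $|\mu^{\mathrm{ad}}-b|\le\eta$ and $|\mu^*_{\mathcal S_i}-a_i|\le\eta$ for all $i$.*

Taking $a_i=1$ and $b=N$, and combining with Thm. 2, gives our main result.

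**Corollary 1.** *In a proxy-free setting with a baseline context, the closure of the set of attainable vectors $(\mu^*_{\mathcal S_1},\dots,\mu^*_{\mathcal S_N},\mu^{\mathrm{ad}})$ consists of exactly the nonnegative solutions of (1). In particular,*
$$\Gamma(\mathcal G)=N(\mathcal G).$$

In these settings, the number of POMPSes measures both how many scopes a learner must explore and how far the best of them can fall short. Fixing the scope is harmless in every model exactly when the POMPS is unique. The introductory example of [1] has gap 2.

For a general setting, let $\mathcal G^+$ be obtained by adding a new reward whose parents are $Y$ and all the contexts. It is proxy-free by Prop. 2.

**Corollary 2.** *Every setting satisfies $\Gamma(\mathcal G)\le N(\mathcal G^+)\le\lfloor e\,n!\rfloor$. If there is a baseline context, then also $N(\mathcal G)\le\Gamma(\mathcal G)$. For every $n\ge1$, some setting has $\Gamma=\lfloor e\,n!\rfloor$.*

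**Corollary 3.** *Computing $\Gamma$ is #P-hard under Turing reductions, even for proxy-free settings with a single context.*

### 4.1 Adaptivity with Proxies

Thm. 2 fails without its hypothesis. Consider the graph of M-bias [16],
$$X\leftarrow U\to Z\leftarrow U'\to Y,\qquad X\to Y,$$
where $X$ is intervenable and $Z$ is the only context. The back-door path is blocked, so intervening on $X$ dominates releasing it. The scope that sets $X$ given the proxy $Z$ is therefore the only POMPS.

Now let $U,U'$ be fair coins, $X\leftarrow U$, $Z\leftarrow\mathbf 1\{U=U'\}$ and $Y\leftarrow\mathbf 1\{X=U'\}$. Every mixed policy earns $1/2$. An agent that releases $X$ when $Z=1$, and otherwise sets it to a constant, earns $3/4$. The proxy says nothing about which value is right, but it reveals whether the natural mechanism will find that value. This effect compounds across stages.

**Theorem 4.** *For every $n\ge1$ there is a setting with $n$ intervenable variables and a baseline context such that $N=1$ and $\Gamma=2^n$.*

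## 5 Conclusions

We determined what an agent can lose by fixing its scope before an episode begins. In proxy-free settings with a baseline context, the worst-case factor is the number of POMPSes, and (1) is the complete relation between the adaptive and fixed-scope optima. With proxies, a scope that is dominated in every model can still be valuable as an option, so the pruning rules for fixed scopes do not carry over to adaptive agents. For settings with proxies, or without a baseline context, we have proved bounds but no general formula for $\Gamma$.

## A Adaptive Policies

In a schedule or a core, the sets of observed contexts increase along the order. An agent following such a scope may therefore use memory and private randomness without exceeding the optimum of the scope. Indeed, once its seed is fixed, each action is a function of the contexts that the scope gives it. We use this without further comment.

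**Proof of Proposition 1.** Given $\mathcal S$, take $\mathbf A=\mathbf X(\mathcal S)$ and a topological order of $\mathcal G_{\mathcal S}$. Fix the seeds of an optimal policy so that it stays optimal, and substitute earlier decision rules into later ones, as in [1, Props. 1–2]. Each action becomes a function of earlier contexts outside $\mathbf A$. So this schedule dominates $\mathcal S$.

Among the schedules that set the same variables in the same sequence, an eager one gives each action the largest set of contexts. Its scope is determined by the sequence. The number of sequences is $\sum_{r=0}^n n!/(n-r)!=\lfloor e\,n!\rfloor$. ∎

## B Switching among Dominated Scopes

Fix a core $\mathcal T$. Three facts follow from Def. 4 and the definition of districts.

- **(F1)** Every member of $\mathbf K\cup\mathbf B$ has a directed path to $Y$ whose later vertices lie in $\mathbf K$.
- **(F2)** Every hidden $H\ne Y$ in a district $\mathbf D$ has a directed path in $\mathbf D$ to a member of $O(\mathbf D)$, with all earlier vertices hidden. To find it, stop the path of (F1) at its first context or at $Y$.
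- **(F3)** A parent of a member of $\mathbf D$ that lies outside $\mathbf D$ is a context in $\mathbf K$ or a member of $\mathbf B$.

### Proof of Theorem 1

**(c)⇒(a).** Apply (c) to an optimal policy for a fixed $\sigma\in\Sigma$.

**(b)⇒(c).** Fix a model and an adaptive policy $\pi$. Since $Y\ge0$, we may take $\Sigma$ to be the set of all schedules that $\mathcal T$ absorbs.

*Step 1: records.* A *record* $\omega=(\mathbf k,\mathbf e)$ consists of values $\mathbf k$ for $\mathbf K$ and noise values $\mathbf e$ for the variables outside $\mathbf K$. To *replay* $\omega$, execute $\pi$ with the following rule. A released $V\in\mathbf K$ takes the value $k_V$, and a released $V\notin\mathbf K$ takes the value $f_V(\mathbf{pa}_V,e_V)$. The replay yields a run and values $\mathbf b(\omega)$ for $\mathbf B$. Call $\omega$ *good* if this run is in $\Sigma$.

An actual execution coincides with the replay of its own record. A good replay releases all of $\mathbf K$. Hence an execution has a given good record if and only if its noises outside $\mathbf K$ equal $\mathbf e$ and $f_V(\mathbf{pa}_V,\varepsilon_V)=k_V$ for every $V\in\mathbf K$, with parent values taken from $(\mathbf k,\mathbf b(\omega))$. The noises are independent, so
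$$
\mathbb E_\pi\big[Y\mathbf 1\{\text{run}\in\Sigma\}\big]=\sum_{\omega\text{ good}}k_Y\,P(\mathbf e)\prod_{V\in\mathbf K}P(k_V\mid\mathbf{pa}_V)\Big|_{\mathbf b=\mathbf b(\omega)}.\tag{2}
$$

*Step 2: good records agree on the next action.* For $X\in\mathbf B$, let
$$\mathbf K_X=\{U\in\mathbf K:\mathrm{need}(U)\subseteq\mathbf C_X\}.$$

**Claim.** *If two good records have the same $\mathbf e$ and agree on $\mathbf K_X$, their replays give $X$ the same value.*

Let $\sigma,\sigma'$ be the two runs. Let $\mathbf R$ be the set of variables having a directed path to $X$ in $\mathcal G_\sigma$ that avoids $\mathbf K$, including $X$ itself. Define $\mathbf R'$ from $\sigma'$ in the same way. Condition 2 of Def. 5 gives
$$pa(\mathbf R)_{\mathcal G_\sigma}\subseteq\mathbf R\cup\mathbf K_X,\qquad pa(\mathbf R')_{\mathcal G_{\sigma'}}\subseteq\mathbf R'\cup\mathbf K_X.\tag{3}$$

We first show that

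> (∗) each member of $\mathbf R\cap\mathbf R'$ is either released in both replays or set to the same value in both.

If $\pi$ sees the same values in both replays, it makes the same moves and (∗) holds. Otherwise, let $C$ be the first released context at which it sees different values. Up to and including the release of $C$, the moves are identical. By (3) and induction over these moves, every member of $\mathbf R\cup\mathbf K_X$ settled by then has the same value in both replays. Therefore $C\notin\mathbf R\cup\mathbf K_X$.

In $\mathcal G_\sigma$, the context $C$ is a parent of every variable set after it. By (3), the first replay thus sets no member of $\mathbf R$ after $C$. By symmetry, the second sets no member of $\mathbf R'$ after $C$. This proves (∗).

If a member of $\mathbf R\cap\mathbf R'$ is released in both replays, then by (3) its parents in $\mathcal G$ lie in $(\mathbf R\cap\mathbf R')\cup\mathbf K_X$. Induction along a topological order of $\mathcal G$, using (∗), shows that the replays agree on $\mathbf R\cap\mathbf R'$. This set contains $X$, which proves the claim.

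Consequently there is a function $\beta_X(\mathbf e,\mathbf k_{\mathbf K_X})$ that equals $b_X(\omega)$ on all good records. Define it arbitrarily on arguments with no good completion.

*Step 3: a policy for $\mathcal T$.* For a district $\mathbf D$ not containing $Y$, write $\mathbf h_{\mathbf D}$ for the values of its hidden members, $\mathbf o_{\mathbf D}$ for those of $O(\mathbf D)$, and $\mathbf p_{\mathbf D}$ for those of its outside parents. Put
$$Q_{\mathbf D}(\mathbf h_{\mathbf D},\mathbf o_{\mathbf D};\mathbf p_{\mathbf D})=\prod_{V\in\mathbf D}P(v\mid\mathbf{pa}_V),\qquad Z_{\mathbf D}=\sum_{\mathbf h}Q_{\mathbf D}(\mathbf h,\mathbf o_{\mathbf D};\mathbf p_{\mathbf D}).$$
Let $Q_Y$ be the corresponding product for the district of $Y$.

The agent privately draws $\mathbf e$ from its prior and then follows the order of $\mathcal T$. Once it has seen all of $O(\mathbf D)$, for a district $\mathbf D\not\ni Y$, it also knows $\mathbf p_{\mathbf D}$ by (F2) and (F3). At that point it draws substitutes $\tilde{\mathbf h}_{\mathbf D}$ with probability $Q_{\mathbf D}(\tilde{\mathbf h}_{\mathbf D},\mathbf o_{\mathbf D};\mathbf p_{\mathbf D})/Z_{\mathbf D}$. Almost surely $Z_{\mathbf D}>0$.

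Let $\tilde{\mathbf k}$ be the actual values of $\mathbf K$, with these substitutes replacing the hidden values in the districts not containing $Y$. When the agent reaches $X\in\mathbf B$, it knows $\tilde{\mathbf k}_{\mathbf K_X}$, and it sets $X=\beta_X(\mathbf e,\tilde{\mathbf k}_{\mathbf K_X})$.

The joint probability of $\mathbf e$, the actual values of $\mathbf K$, and the substitutes is
$$P(\mathbf e)\,Q_Y\prod_{\mathbf D\not\ni Y}Q_{\mathbf D}(\mathbf h_{\mathbf D},\mathbf o_{\mathbf D};\mathbf p_{\mathbf D})\,\frac{Q_{\mathbf D}(\tilde{\mathbf h}_{\mathbf D},\mathbf o_{\mathbf D};\mathbf p_{\mathbf D})}{Z_{\mathbf D}},$$
read as zero if some $Z_{\mathbf D}$ vanishes. By (F3), the values of all outside parents are functions of $(\tilde{\mathbf k},\mathbf e)$. So each actual $\mathbf h_{\mathbf D}$ occurs in just one factor, and summing over it cancels $Z_{\mathbf D}$. The record $(\tilde{\mathbf k},\mathbf e)$ therefore has probability
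$$P(\mathbf e)\prod_{V\in\mathbf K}P(\tilde k_V\mid\mathbf{pa}_V)\Big|_{\mathbf b=\beta(\mathbf e,\tilde{\mathbf k})}.$$
On good records this is the weight in (2). The agent's actual reward is $\tilde k_Y$, which is nonnegative on all other records. Its expected reward is thus at least (2), and at most $\mu^*_{\mathcal T}$.

**(a)⇒(b).** Suppose that $\mathcal T$ does not absorb $\sigma$. We construct a model with $\mu^*_\sigma>\mu^*_{\mathcal T}$. To *send* a value along a directed path means to give each later vertex a separate coordinate that copies the preceding one. The reward only reads what arrives at it, and unused variables are constant.

*Condition 1 fails.* By (F1), some $X\in\mathbf K$ that $\sigma$ sets has a directed path in $\mathbf K$ to $Y$ on which $\sigma$ sets nothing else. Let $X$ be a bit with natural value 0, send it along this path, and let $Y$ equal the bit received. Then $\mu^*_\sigma=1$ and $\mu^*_{\mathcal T}=0$.

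*Condition 1 holds and condition 2 fails.* Let $p$ be an offending path from $U$ to $X$, and let $p'$ be a path from $X$ to $Y$ as in (F1). Both lie in the acyclic graph $\mathcal G_\sigma$, so $U\ne Y$. We will place bits $t_1,\dots,t_r$ at distinct vertices $C_1,\dots,C_r$ of $\mathbf K$, and a fair bit $u_0$ at $U$, such that

- $C_1,\dots,C_{r-1}\in\mathbf C_X$, while $C_r$ is $Y$ or a context outside $\mathbf C_X$;
- $t_1\oplus\dots\oplus t_r=u_0$, and $(t_1,\dots,t_{r-1})$ is independent of $u_0$.

If $U$ is a context, take $r=1$, $C_1=U$ and $t_1=u_0$.

Suppose instead that $U$ is hidden, with district $\mathbf D$. For hidden $H\in\mathbf D\setminus\{Y\}$, let $s(H)\subseteq O(\mathbf D)$ be the nonempty set of endpoints of paths as in (F2). Let $s(V)=\{V\}$ for $V\in O(\mathbf D)$. Link two members of $O(\mathbf D)$ if they lie in a common $s(H)$. Every edge $H\to V$ in $\mathbf D$ with hidden tail has $s(V)\subseteq s(H)$. Since these edges connect $\mathbf D$, the links connect $O(\mathbf D)$.

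Start at some $C_1\in s(U)$ and follow a simple path of links to a member of $O(\mathbf D)\setminus\mathbf C_X$, stopping at the first such member $C_r$. Choose $H_i$ with $C_i,C_{i+1}\in s(H_i)$, and put $H_0=U$. Generate independent fair bits $u_i$ at $H_i$ for $0\le i<r$. Send $u_i$ along paths as in (F2) toward $C_{i+1}$ and, if $i\ge1$, toward $C_i$. For $i<r$, the endpoint $C_i$ stores only $t_i=u_{i-1}\oplus u_i$. The endpoint $C_r$ receives $t_r=u_{r-1}$. These bits have the required properties.

In either case, send each $t_i$ to $Y$ within $\mathbf K$. Send $u_0$ along $p$ and then along $p'$. At a vertex of $p$ that $\sigma$ sets, the coordinate has natural value 0, and the copying is done by the policy, which observes the preceding vertex of $p$. Let $Y=1$ if the bit arriving along $p'$ equals $t_1\oplus\dots\oplus t_r$, and $Y=0$ otherwise. Since $\sigma$ releases all of $\mathbf K$, we have $\mu^*_\sigma=1$.

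Under $\mathcal T$, the bit on $p'$ is chosen at $X$. The contexts in $\mathbf C_X$ carry only copies of $t_1,\dots,t_{r-1}$. Indeed, $p$ leaves $\mathbf K$ after $U$, and every context in $\mathbf K$ carrying $t_r$ or the bit on $p'$ comes after $X$. So $X$ is independent of $u_0$, and $\mu^*_{\mathcal T}=1/2$. ∎

### Consequences

**Proof of Proposition 2.** Cores use no proxies. By Prop. 1 and Thm. 1, it suffices to show that each schedule $\sigma=(\mathbf A,<)$ is absorbed by its own core. Condition 1 is immediate.

By hypothesis, every context with a hidden parent lies in $\mathbf K\cup\mathbf B$. So a context outside $\mathbf K\cup\mathbf A$ has only contexts as parents. In $\mathcal G_\sigma$, the same is true of every member of $\mathbf A$. Tracing a path as in condition 2 backward from $X\in\mathbf A$, we therefore meet only contexts. In particular $U$ is a context, and $U<X$. Hence $\mathrm{need}(U)=\{U\}\subseteq\mathbf C_X$. ∎

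**Proof of Theorem 2.** The lower bound is Prop. 1. For the upper bound, choose each $\mathcal S_i$ without proxies. Let $\mathcal T_i$ be the core of the schedule given by $\mathbf X(\mathcal S_i)$ and a topological order of $\mathcal G_{\mathcal S_i}$. All contexts used by $\mathcal S_i$ lie in $\mathbf K\cup\mathbf B$. The substitution in the proof of Prop. 1 thus makes each action in $\mathbf B$ a function of earlier contexts in $\mathbf K$, and the other actions do not affect $Y$. So $\mathcal S_i\preceq\mathcal T_i$, and by maximality the two scopes are equivalent.

Every schedule is dominated by some $\mathcal T_i$. Partition the schedules into sets $\Sigma_1,\dots,\Sigma_N$ accordingly. By Thm. 1, every adaptive policy satisfies
$$\mathbb E_\pi[Y]=\sum_i\mathbb E_\pi\big[Y\mathbf 1\{\text{run}\in\Sigma_i\}\big]\le\sum_i\mu^*_{\mathcal T_i}=\sum_i\mu^*_{\mathcal S_i}.\qquad∎$$

## C The Adaptivity Gap and Possible-Optimality

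A released child of $Y$ is settled after $Y$, so its mechanism has no effect on the reward. We may therefore assume that no mechanism reads $Y$. Models can then be run *in parallel*: each variable other than $Y$ is a tuple with one coordinate per model, the noises are independent, and $Y$ is any chosen function of the component rewards.

The next lemma is the usual threshold repetition argument for an agent with perfect recall.

**Lemma 1.** *If $\sigma,\tau$ are schedules with $\sigma\not\preceq\tau$, then for every $\delta>0$ there is a model with $Y\in\{0,1\}$, $\mu^*_\sigma\ge1-\delta$ and $\mu^*_\tau\le\delta$.*

*Proof.* Take a model, scaled so that $Y\in[0,1]$, in which the optima of $\tau$ and $\sigma$ are $a$ and $a+2g$ with $g>0$. Run $m$ copies in parallel. Pay 1 if the average component reward $\bar Y$ is at least $a+g$, and 0 otherwise. Playing an optimal policy for $\sigma$ in each copy fails with probability at most $1/(mg^2)$, by Chebyshev's inequality.

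For $\tau$, let $d=|\mathbf V|$ and append a step $d+1$ that reveals the component rewards. In a single copy, let $v_t\in[0,1]$ be the optimal conditional expected reward under $\tau$, given the values set and seen in the first $t$ steps. Then $v_0=a$, and $v_{d+1}$ is the reward. Setting a variable cannot increase $v_t$. Every other step changes it by an increment of conditional mean zero.

Now fix a deterministic policy for $\tau$ in the parallel model. The event that a given joint history occurs is an intersection of one event per copy: that copy's noise produces its observed values under its set values. Given the joint history, the copies are therefore independent, and each has its single-copy conditional distribution.

At a step that sets no variable, the average increment of $v_t$ over the copies thus has conditional mean zero and conditional variance at most $1/m$. Hence $\bar Y\le a+M$, where $M$ is a sum of martingale differences with $\mathbb E[M^2]\le(d+1)/m$. The policy succeeds with probability at most $(d+1)/(mg^2)$. Take $m$ large. ∎

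**Proof of Theorem 3.** By Prop. 1, we may represent the POMPSes by schedules $\sigma_1,\dots,\sigma_N$. For $i\ne j$, Lemma 1 gives a model with binary reward $Y_{ij}$ in which $\sigma_i$ can earn at least $1-\delta$ and $\sigma_j$ at most $\delta$. Run all these models in parallel, and put $R_i=\prod_{j\ne i}Y_{ij}$.

Lay arcs of lengths $a_1,\dots,a_N$ end to end around a circle of length $b$. They cover the circle, and none overlaps itself. The indices of the arcs containing a uniform point form a random nonempty set $J$ with $P(i\in J)=a_i/b$. Generate $J$ independently at the ancestor of $C_0$ given by Def. 6. Send it to $C_0$ and to $Y$ along paths that avoid $\mathbf X^\star$. Define
$$Y=b\max_{i\in J}R_i.$$

Under $\sigma_i$, playing optimally in each component makes $R_i=1$ with probability at least $1-N\delta$, independently of $J$. Conversely, every policy for $\sigma_i$ has $P(Y_{ji}=1)\le\delta$ for $j\ne i$. This is because fixing $J$ and the noises of the other components turns it into a policy for that component alone. Therefore
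$$a_i(1-N\delta)\le\mu^*_{\sigma_i}\le a_i+bN\delta.$$

An adaptive agent first releases $An(C_0)$, which every schedule releases, and reads $J$. It then picks some $i\in J$ and follows $\sigma_i$ on the remaining variables. So $b(1-N\delta)\le\mu^{\mathrm{ad}}\le b$. Take $\delta\le\eta/(bN)$. ∎

**Proof of Corollary 2.** A model for $\mathcal G$ becomes a model for $\mathcal G^+$ with the same optima if the new reward copies $Y$. Hence $\Gamma(\mathcal G)\le\Gamma(\mathcal G^+)\le N(\mathcal G^+)\le\lfloor e\,n!\rfloor$, by Thm. 2 and Prop. 1. The lower bound follows from Thm. 3.

For equality, take the edges $C_0\to Y$ and
$$X_i\to C_i\to Y,\qquad X_i\leftarrow U_i\to Y\qquad(1\le i\le n),$$
with $\mathbf X^\star=\{X_1,\dots,X_n\}$ and $\mathbf C^\star=\{C_0,\dots,C_n\}$. Cor. 1 applies, and every schedule has the same scope as its core. Suppose that $\sigma\preceq\tau$ are eager, so that $\tau$ absorbs $\sigma$.

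By condition 1, $\tau$ sets every variable that $\sigma$ sets. If $\tau$ set a further $X_i$, the edge $U_i\to X_i$ would violate condition 2, since $Y\in\mathrm{need}(U_i)$. If $\sigma$ sets $X_i$ before $X_j$, then $C_i\to X_j$ is an edge of $\mathcal G_\sigma$, so $X_i<C_i<X_j$ in $\tau$. The two schedules thus set the same sequence. Distinct sequences give incomparable scopes, and $N=\lfloor e\,n!\rfloor$. ∎

**Proof of Corollary 3.** Counting the vertex sets that induce connected subgraphs of an undirected graph is #P-complete [17]. By deleting vertices one at a time, this reduces to counting the connected sets that contain a specified vertex.

Given an undirected graph, call the specified vertex $Y$. Make every other vertex a hidden, intervenable parent of $Y$. Replace each undirected edge by a confounder of its endpoints, and add a single context $C_0\to Y$. Cor. 1 applies.

An eager scope is determined by the set $\mathbf I\subseteq\mathbf X^\star$ that it releases, and it equals its core. The hidden members of $\mathbf K$ are $Y$, the members of $\mathbf I$, and the confounders adjacent to these. They form one district. By Thm. 1, the scope for $\mathbf I'$ dominates that for $\mathbf I$ if and only if $\mathbf I'\subseteq\mathbf I$ and no undirected edge joins $\mathbf I'\cup\{Y\}$ to $\mathbf I\setminus\mathbf I'$. So distinct sets give inequivalent scopes, and $\mathbf I$ gives a POMPS exactly when $\mathbf I\cup\{Y\}$ is connected. Thus $\Gamma$ is the required count. ∎

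## D Adaptivity with Proxies

**Proof of Theorem 4.** For $1\le i\le n$, take the edges
$$X_i\leftarrow U_i\to Z_i\leftarrow U_i'\to C_i,\qquad X_i\to C_i.$$
For $i\ge2$, add $C_{i-1}\to Z_i$ and $C_{i-1}\to C_i$. Let $Y=C_n$, $\mathbf X^\star=\{X_1,\dots,X_n\}$ and $\mathbf C^\star=\{Z_1,\dots,Z_n,C_1,\dots,C_{n-1}\}$. Then $Z_1$ is a baseline context, by way of $U_1'$. In the formulas below, $C_0$ denotes the constant 1.

*There is one POMPS.* For $\mathbf A\subseteq\mathbf X^\star$, let $\mathcal S_{\mathbf A}$ be the scope in which each $X_i\in\mathbf A$ observes $Z_1,\dots,Z_i,C_1,\dots,C_{i-1}$. Every other context is a descendant of $X_i$ under all interventions. So $\mathcal S_{\mathbf A}$ dominates every schedule that sets exactly $\mathbf A$.

Stage $i$ has fresh noise and depends on earlier stages only through $C_{i-1}$. The optimum of $\mathcal S_{\mathbf A}$ is therefore given by backward induction from $w_n(c)=c$. If $X_i\in\mathbf A$, then
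$$w_{i-1}(c)=\sum_z P(Z_i=z\mid c)\max_x\mathbb E\big[w_i(C_i)\mid c,z,do(x)\big],\tag{4}$$
where $c$ is the value of $C_{i-1}$. If $X_i\notin\mathbf A$, its natural value is independent of $(C_{i-1},U_i',\varepsilon_{C_i})$, so
$$w_{i-1}(c)=\sum_x P(X_i=x)\,\mathbb E\big[w_i(C_i)\mid c,do(x)\big].\tag{5}$$
For a given $w_i$, the right side of (5) is at most that of (4). Both are monotone in $w_i$. Hence $\mathcal S_{\mathbf X^\star}$ dominates every scope, and $N=1$.

*The gap is at most $2^n$.* In $\mathcal G^+$ as well, every schedule is dominated by one of the $2^n$ scopes $\mathcal S_{\mathbf A}$. Apply Cor. 2.

*The gap is at least $2^n$.* Let all $U_i,U_i'$ be independent and uniform on $\{1,\dots,q\}$, with $q\ge2$. Put
$$X_i\leftarrow U_i,\qquad Z_i\leftarrow\mathbf 1\{U_i=U_i'\},\qquad C_i\leftarrow C_{i-1}\cdot\mathbf 1\{X_i=U_i'\}.$$
Since $Z_i$ is independent of $U_i'$, equation (4) gives $\mu^*=q^{-n}$.

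An adaptive agent releases $X_i$ if $Z_i=1$, and otherwise sets $X_i=1$. Then $X_i=U_i'$ with probability $\frac1q+\left(1-\frac1q\right)\frac1q$, independently across stages. Hence $\mu^{\mathrm{ad}}/\mu^*\ge(2-1/q)^n$, which tends to $2^n$ as $q\to\infty$. ∎
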